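# Can one hear the regret of a graph?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a spectral bandit, the arms are the nodes of a known graph and the mean reward is a smooth function on it. The standard regret bounds use an effective dimension that depends only on the Laplacian eigenvalues. We determine, up to universal constants, everything that these eigenvalues say about the minimax regret. The regret of every graph lies between two explicit spectral curves, and vertex-transitive graphs lie on the lower one. Conversely, for every spectrum, every curve between the two that obeys a necessary growth condition is the regret of a weighted graph with exactly that spectrum. The largest ratio between the regrets of cospectral graphs on $N$ nodes is of order $N^{1/2}$, and unweighted graphs attain it. For regular unweighted graphs it is of order $N^{1/4}$, and 3-regular graphs attain it.

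## 1 Introduction

*Cospectral graphs* are graphs whose Laplacians have the same eigenvalues with the same multiplicities. Following Kac (1966), one says that a property can be heard if the spectrum determines it. We ask whether one can hear how difficult a graph is to learn on.

The learning problem is the *spectral bandit* of Kocák, Munos, Kveton, Agrawal, and Valko (2020). A recommender repeatedly picks a node of a similarity graph and sees a noisy rating whose mean varies little along edges. These authors bound the regret after $T$ rounds by $\widetilde O(\sqrt{dT})$. Their *effective dimension* $d$ comes from water-filling, which divides the budget $T$ among the eigenvalues in the most informative way. They also prove an $\Omega(\sqrt{dT})$ lower bound for disjoint unions of equal cliques, which have only two distinct eigenvalues. For other spectra, this leaves open whether $d$ is the right quantity and whether another function of the eigenvalues would do better.

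We answer by describing all the regret curves that a given spectrum allows.

- Water-filling gives an upper bound without logarithmic factors. Dividing the budget *equally* gives a lower bound on every graph, which is tight for vertex-transitive graphs (Theorem 4).
- The spectrum says nothing more. Both bounds, and every admissible curve between them, are attained by graphs with the prescribed spectrum, at all horizons at once (Theorem 5).
- The ambiguity persists without edge weights, and even when all degrees are equal. We find its largest possible size in both cases (Theorems 8–10).

## 2 Setting

Let $G$ be a connected graph on a set $V$ of $N=n+1\ge2$ nodes, with symmetric weights $w_{uv}\ge0$ and Laplacian $L$. Its eigenvalues are $0=\lambda_0<\lambda_1\le\dots\le\lambda_n$. An *unweighted* graph is a simple graph with unit weights. The energy of $f:V\to\mathbb R$ is
$$\mathcal E(f)=f^\top Lf=\sum_{\{u,v\}}w_{uv}\,(f(u)-f(v))^2 .$$

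The learner knows $G$, a smoothness bound $C>0$, and the horizon $T$. In round $t$ it picks a node $a_t$ and observes $f(a_t)$ plus independent standard Gaussian noise. The minimax regret is
$$R^\star_T(G,C)=\inf_{\text{learner}}\ \sup_{\|f\|_\infty\le1,\ \mathcal E(f)\le C^2}\ \mathbb E\sum_{t=1}^T\big(\max f-f(a_t)\big).$$
Kocák et al. bound $\mathcal E(f)+\lambda_{\rm reg}\|f\|_2^2$ instead of $\mathcal E(f)$. For a regularizer $\lambda_{\rm reg}\le C^2/(2N)$, their class lies between our classes for $C/\sqrt2$ and $C$.

Throughout, we write
$$\tau=C^2T,\qquad \Psi_T(x)=\min\{T,\sqrt{xT}\}.$$
The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ hide universal constants only.

## 3 Related work

Spectral bandits were introduced by Valko et al. (2014). The lower bounds closest to ours are those of Hanawal et al. (2015) and Kocák et al. (2020). Each builds a clustered graph with a given value of $d$, rather than treating a given graph or a given spectrum. Wu and Amini (2026) give effective-dimension upper bounds for a kernelized multi-user model. Scarlett et al. (2017) prove lower bounds for specific Euclidean kernels using bump functions. We know of no earlier study of regret across a cospectral class.

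Our bandit tools are standard. We restrict play to a few representative arms, as in Kleinberg et al. (2008), and we use the change of measure of Auer et al. (2002). Herbster (2008) used resistance covers for online prediction on graphs. Lemma 13 combines this electrical viewpoint with Kron reduction (Dörfler and Bullo, 2013), and its trace bound is a relative of Foster's identity. We claim no novelty for these tools.

**Graphs with a prescribed spectrum.** Eigenbases made from nested partitions go back to Soules (1983). Devriendt et al. (2019) use them to realize any Laplacian spectrum. What we add is a splitting rule that also prescribes the regret at every scale. Our unweighted examples use unions and joins, as in Merris (1997), and the covering method of Gassmann and Sunada (Sunada, 1985) with the classical actions on points and hyperplanes.

## 4 Regret and spectrum

In this section we state the results. Section 5 gives the constructions and Section 6 the proofs.

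### 4.1 Two effective dimensions

**Definition 1.** The *upper* and *lower effective dimensions* are
$$d_+(\tau)=\max_{t_i\ge0,\ \sum_i t_i=\tau}\ \sum_{i=1}^n\min\Big\{1,\frac{t_i}{\lambda_i}\Big\},\qquad d_-(\tau)=\sum_{i=1}^n\min\Big\{1,\frac{\tau/n}{\lambda_i}\Big\}.$$

The maximum fills the smallest eigenvalues first. So $d_+$ interpolates linearly between the points $(\lambda_1+\dots+\lambda_k,\,k)$, $0\le k\le n$, and equals $n$ afterwards.

**Remark 2.** Kocák et al. define $d$ by maximizing $\sum_{i\ge0}\log(1+t_i/(\lambda_i+\lambda_{\rm reg}))$ subject to $\sum_i t_i=T$, dividing by $\log(1+T/\lambda_{\rm reg})$, and rounding up. For $\lambda_{\rm reg}\le\min\{\lambda_1,T/2\}$, a termwise comparison gives
$$d-2\le d_+(T)\le3d\log(1+T/\lambda_{\rm reg}).$$
Thus $d_+$ is their dimension without the logarithms. The quantity $d_-$ is within a factor 2 of $\sum_{i\ge1}\tau/(\tau+n\lambda_i)$, the effective dimension of ridge regression under uniform sampling (Zhang, 2005).

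### 4.2 The range of the regret

**Definition 3.** A *profile* is a nondecreasing function $\phi:(0,\infty)\to(0,\infty)$ such that $\phi(\tau)/\tau$ is nonincreasing, and is constant on $\{\phi<1\}$. A graph $G$ *has regret profile* $\phi$ if
$$R_T^\star(G,C)\asymp\Psi_T\big(\phi(C^2T)\big)\qquad\text{for all }C>0\text{ and }T\ge1.$$

Profiles are continuous. Both $d_-$ and $d_+$ are profiles, and so is the maximum of two profiles.

**Theorem 4.** *Every connected graph has a regret profile $\phi$ with $d_-\le\phi\le d_+$. If every spectral projection of $L$ has constant diagonal, as it does for a vertex-transitive graph, then one can take $\phi=d_-$.*

Our main result is the converse.

**Theorem 5.** *Let $0<\lambda_1\le\dots\le\lambda_n$ be arbitrary, and let $\phi$ be any profile with $d_-\le\phi\le d_+$. There is a connected weighted graph with eigenvalues exactly $0,\lambda_1,\dots,\lambda_n$ that has regret profile $\phi$.*

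**Corollary 6.** *Over the weighted graphs with any given spectrum,*
$$\inf_G R^\star_T(G,C)\asymp\Psi_T(d_-(\tau)),\qquad \sup_G R^\star_T(G,C)\asymp\Psi_T(d_+(\tau)).$$

So for every spectrum, water-filling gives the best upper bound that can be computed from the eigenvalues. It can still be far from the regret of the graph at hand.

**Remark 7.** Take the $N$-cycle, where $\lambda_i\asymp i^2/N^2$, with $C^2=1/N$ and $T\le N^2$. Then $d_-\asymp\sqrt T$ and $d_+\asymp(NT)^{1/3}$. The cycle has regret of order $T^{3/4}$, independently of $N$. It is cospectral with a weighted graph whose regret is of order $\min\{T,N^{1/6}T^{2/3}\}$, which is linear until $T=\sqrt N$.

### 4.3 Unweighted graphs

Most spectra do not belong to an unweighted graph. Even so, cospectral unweighted graphs can have unrelated regrets.

**Theorem 8.** *Let $T_0\ge2$ be an integer and let $\phi_1,\dots,\phi_p$ be any profiles with $\phi_i(1)=1$. There are mutually cospectral connected unweighted graphs $G_1,\dots,G_p$ on at most $9pT_0^2$ nodes with $R_T^\star(G_i,1)\asymp\sqrt{\phi_i(T)\,T}$ for all $i$ and all $T\le T_0$.*

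The number of nodes limits how different the regrets can be.

**Theorem 9.** *Let $G$ and $G'$ be cospectral connected graphs on $N$ nodes, and put $\kappa=\max\{1,R^\star_T(G,C)^2/T\}$. Then*
$$R^\star_T(G,C)\lesssim(N/\kappa)^{1/2}\,R^\star_T(G',C).$$
*If $G$ is unweighted and regular, the exponent $1/2$ improves to $1/4$.*

Both bounds are sharp over the whole range of $\kappa$.

**Theorem 10.** *Let $k\ge1$ and $m\ge2$ be integers. There are cospectral connected unweighted graphs $G,G'$*

*(a) with $N\asymp km$, and also*

*(b) with $N\asymp km^2$ and all degrees equal to 3,*

*such that for every $T\ge k$ there is a $C$ with*
$$R^\star_T(G,C)\gtrsim\sqrt{kT},\qquad R^\star_T(G',C)\lesssim\sqrt{kT/m}.$$

For instance, $k=T$ and $m=T^2$ give cospectral 3-regular graphs with regrets $\Omega(T)$ and $O(1)$.

## 5 Algorithms and constructions

### 5.1 Landmarks

For a nonempty set $S$ and $v\notin S$, let $\operatorname{cap}(v,S)=\min\{\mathcal E(g):g(v)=1,\ g|_S=0\}$. The following learner gives the upper bound in Theorem 4.

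> **Algorithm 1 (Landmarks).** Input: $G$, $C$, $T$.
> 1. Pick any node $v_0$ and set $S_0=\{v_0\}$.
> 2. For $j=1,\dots,n$, let $v_j$ minimize $\operatorname{cap}(v,S_{j-1})$ over $v\notin S_{j-1}$. Call the minimum $c_j$, and set $S_j=S_{j-1}\cup\{v_j\}$.
> 3. Compute $\phi_G(\tau)=\max_{1\le k\le n}\min\{k,\tau/c_k\}$.
> 4. Run MOSS (Audibert and Bubeck, 2009) on $S_k$, where $k=\lfloor\phi_G(\tau)\rfloor$.

Capacities grow with $S$, so $0<c_1\le\dots\le c_n$. It follows that $\phi_G$ is a profile. We set $c_{n+1}=\infty$.

### 5.2 Peel

Fix a spectrum and a profile as in Theorem 5. Since $d_-\le\phi\le d_+$, the profile tends to 0 at 0 and eventually equals $n$. For $1\le j\le n$, define
$$\tau_j=\min\{\tau:\phi(\tau)\ge j\},\qquad \rho_j=\min\{j/\tau_j,\ 1/\lambda_j\}.$$
Both $j/\tau_j=\phi(\tau_j)/\tau_j$ and $\rho_j$ are nonincreasing in $j$.

> **Algorithm 2 (Peel).** Input: $\lambda_1,\dots,\lambda_n$ and $\phi$.
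> 1. Start from the partition $\mathcal P_0=\{V\}$.
> 2. For $j=1,\dots,n$, let $P_j$ be a largest cell of $\mathcal P_{j-1}$. Form $\mathcal P_j$ by splitting off any set $A_j\subset P_j$ of size
> $$|A_j|=\min\big\{\lfloor1/(\lambda_j\rho_j)\rfloor,\ \lfloor|P_j|/2\rfloor\big\}.$$
> 3. Let $\Pi_j$ be the operator that averages over the cells of $\mathcal P_j$. Output
> $$L=\sum_{j=1}^n(\lambda_j-\lambda_{j-1})(I-\Pi_{j-1})=\sum_{j=1}^n\lambda_j(\Pi_j-\Pi_{j-1}).$$

The partition $\mathcal P_{j-1}$ has $j<N$ cells. Hence $|P_j|\ge\max\{2,N/j\}$ and $A_j$ is nonempty.

Each $I-\Pi_j$ is the Laplacian of a union of weighted cliques, and $I-\Pi_0$ is that of a complete graph. The first sum therefore shows that $L$ is the Laplacian of a connected graph. The second sum is a spectral decomposition into rank-one projections $\Pi_j-\Pi_{j-1}=q_jq_j^\top$, so the spectrum is the prescribed one.

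### 5.3 Modules

For $m\ge2$, let $K_{2m}^{(x)}$ be $K_{2m}$ with a matching of $x$ edges removed. Define two graphs on $8m$ nodes:
$$H=K_{2m}\sqcup K_{2m-2}\sqcup2K_{m,m}\sqcup2K_1,\qquad H'=K_{2m}^{(m-1)}\sqcup K_{2m}^{(m-2)}\sqcup4K_m .$$
Take a clique on nodes $z_1,\dots,z_m$ and a list of integers between 1 and $m$. For each entry $b$ of the list, add a *module*: a copy of $H$ or of $H'$, all of whose nodes are joined to $z_1,\dots,z_b$. We call the two isolated nodes of a copy of $H$ *outliers*. They have degree $b$ in the resulting graph.

### 5.4 Lifts

Write $\operatorname{osc}u=\max u-\min u$. Call a list $\Sigma$ of permutations of a finite set $X$ *mixing* if
$$(\operatorname{osc}u)^2\lesssim\sum_{g\in\Sigma}\sum_{y\in X}\big(u(gy)-u(y)\big)^2\qquad\text{for all }u:X\to\mathbb R .$$

Kassabov, Lubotzky, and Nikolov (2006) prove that there are absolute constants $s$ and $\varepsilon>0$ such that every nonabelian finite simple group, other than a Suzuki group, has $s$ generators whose Cayley graph is an $\varepsilon$-expander. This applies to $\mathrm{GL}_\nu(\mathbb F_2)$ for all $\nu\ge3$. By Cheeger's inequality, these Cayley graphs have a uniform spectral gap. Applying the gap to $g\mapsto u(gy)$ shows that the generators are mixing in every transitive action.

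**Labels.** Given $k$ and $m$, take the least $\nu\ge4$ with $2^\nu\ge m$, and let $\Omega=\mathbb F_2^\nu\setminus\{0\}$. Write its elements as $y=(y_0,y')$ with $y_0\in\mathbb F_2$. The halves $\Omega_a=\{y\in\Omega:y_0=a\}$ have size $\asymp m$. We use two lists of $s+1$ matrices.

- $\Sigma_{\rm end}$ consists of the identity and the generators above for $\mathrm{GL}_\nu(\mathbb F_2)$. It is mixing on $\Omega$.
- $\Sigma_{\rm in}$ consists of the generators for $\mathrm{GL}_{\nu-1}(\mathbb F_2)$ acting on $y'$, and the map $(y_0,y')\mapsto(y_0,y'+y_0e)$ for a fixed $e\ne0$.

The list $\Sigma_{\rm in}$ preserves each half and is mixing on it. Indeed, $\mathrm{GL}_{\nu-1}(\mathbb F_2)$ is transitive on $\Omega_0$ and on $\Omega_1\setminus\{(1,0)\}$, and the last map links $(1,0)$ to $(1,e)$.

**Base graph.** A *bead* is the prism over an $(s+1)$-cycle with one edge deleted. The endpoints of that edge are its *ports*. Label the edges of a spanning tree with the identity. Orient the other $s+1$ edges and label them with one of the two lists.

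Let $B_0$ be a simple 3-regular expander with between $k+1$ and $O(k)$ edges and spectral gap $\gtrsim1$. Replace each of its edges by a chain of $m+2$ beads. Identity-labelled edges at the ports join consecutive beads, and join the two end beads to the endpoints of the replaced edge. The end beads carry $\Sigma_{\rm end}$ and the $m$ inner beads carry $\Sigma_{\rm in}$. The result $B$ is simple and 3-regular.

**The two lifts.** Both graphs have node set $V(B)\times\Omega$. For an edge $b\to b'$ with label $g$, the graph $G'$ joins $(b,y)$ to $(b',gy)$, and $G$ joins $(b,y)$ to $(b',g^{-\top}y)$. Both are simple and 3-regular, with $N\asymp km^2$.

## 6 Analysis

We begin with two bandit lemmas (Section 6.1). We then treat arbitrary graphs (Section 6.2), Peel (Section 6.3), the ratio bounds (Section 6.4), and the two unweighted constructions (Sections 6.5 and 6.6).

### 6.1 Preliminaries

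**Lemma 11.** *Suppose that $|S|=k+1$ and $\max f-\max_Sf\le\sqrt{\theta\,\mathcal E(f)}$ for all $f$. Then $R_T^\star(G,C)\lesssim\Psi_T(k+\tau\theta)$.*

*Proof.* The regret never exceeds $2T$, so assume $k<T$. Playing only in $S$ costs at most $TC\sqrt\theta=\sqrt{\tau\theta T}$. If $k=0$, there is no further cost. Otherwise, MOSS has regret at most $39\sqrt{(k+1)T}$ plus the sum of the gaps within $S$ (Lattimore and Szepesvári, 2020, Theorem 9.1). Each gap is at most 2, so this is $O(\sqrt{kT})$. ∎

We use the following fact twice. Among $k+1\ge2$ nonnegative numbers with sum at most $E$,
$$\text{the }\ell=\lfloor(k+3)/2\rfloor\text{ smallest are at most }2E/k.\tag{1}$$
Here $\ell\ge2$ and $\ell-1\ge k/2$.

**Lemma 12.** *Let $k\ge1$, and let $h_0,\dots,h_k:V\to[0,1]$ satisfy $\max h_i=1$, $\sum_ih_i\le1$, and $\sum_i\mathcal E(h_i)\le E$. Then $R_T^\star(G,C)\ge\Psi_T(x)/12$, where $x=k\min\{1,\tau/E\}$.*

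*Proof.* Keep the $\ell$ functions of least energy, and let $\epsilon^2=\min\{1,x/(8T)\}$. By (1), each $\epsilon h_i$ is an allowed reward function.

Fix a learner and put $X_i=\sum_th_i(a_t)\in[0,T]$. Let $Q$ be the law of the game under the reward function 0, and $Q_i$ its law under $\epsilon h_i$. Some kept index $i$ has $\mathbb E_QX_i\le T/\ell$. Since $h_i^2\le h_i$,
$$\mathrm{KL}(Q\,\|\,Q_i)\le\frac{\epsilon^2T}{2\ell}\le\frac18 .$$
Pinsker's inequality gives $\mathbb E_{Q_i}X_i\le T/2+T/4$. The regret under $\epsilon h_i$ is therefore at least $\epsilon T/4\ge\Psi_T(x)/12$. ∎

### 6.2 Regret of an arbitrary graph

**Lemma 13.** *For $1\le k\le n$, there are $h_0,\dots,h_k:V\to[0,1]$ with $\sum_ih_i=1$, $h_i(v_j)=\delta_{ij}$, and*
$$\lambda_1+\dots+\lambda_k\le\sum_i\mathcal E(h_i)\le2kc_k.\tag{2}$$
*For $0\le k\le n$ and all $f$,*
$$\max f-\max_{S_k}f\le\sqrt{\mathcal E(f)/c_{k+1}},\qquad\sum_{i>k}\frac1{\lambda_i}\le\frac n{c_{k+1}}.\tag{3}$$

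*Proof.* Let $\mathsf Hx$ be the minimum-energy extension of $x:S_k\to\mathbb R$, and put $h_i=\mathsf H\mathbf 1_{v_i}$. By the maximum principle, these functions are nonnegative and sum to 1.

The matrix $L_k$ of the form $x\mapsto\mathcal E(\mathsf Hx)$ is the Schur complement of $L$ onto $S_k$. It is again a Laplacian, and its trace is $\sum_i\mathcal E(h_i)$. Since $\|\mathsf Hx\|_2\ge\|x\|_2$, the Courant–Fischer theorem shows that its eigenvalues are at least $\lambda_0,\dots,\lambda_k$, respectively. This gives the left side of (2).

Row $v_k$ of $L_k$ has diagonal entry $c_k$ and off-diagonal entries $-\omega_i\le0$ with $\sum_i\omega_i=c_k$. Eliminating $v_k$ gives $L_{k-1}$, so
$$\operatorname{tr}L_k=\operatorname{tr}L_{k-1}+c_k+\sum_i\omega_i^2/c_k\le\operatorname{tr}L_{k-1}+2c_k .$$
As $L_0=0$ and the $c_j$ are nondecreasing, the right side of (2) follows.

For (3), we may assume $k<n$. The function $g=f-\mathsf H(f|_{S_k})$ vanishes on $S_k$, and $\mathcal E(g)\le\mathcal E(f)$ by orthogonality. Hence $\|g\|_\infty^2\le\mathcal E(f)/c_{k+1}$. Together with $\mathsf H(f|_{S_k})\le\max_{S_k}f$, this gives the first inequality.

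Let $M$ be the principal submatrix of $L$ on $V\setminus S_k$. By Cauchy interlacing, its $i$-th smallest eigenvalue is at most $\lambda_{k+i}$. Therefore
$$\sum_{i>k}\frac1{\lambda_i}\le\operatorname{tr}M^{-1}=\sum_{v\notin S_k}\frac1{\operatorname{cap}(v,S_k)}\le\frac n{c_{k+1}}.\qquad∎$$

*Proof of Theorem 4.* Let $k=\lfloor\phi_G(\tau)\rfloor$. Since $\phi_G(\tau)<k+1$, the definition of $\phi_G$ gives $\tau/c_{k+1}\le\phi_G(\tau)$. Lemma 11 and (3) now bound the regret from above. Lemma 12 and (2), applied at the index that attains $\phi_G(\tau)$, bound it from below. Thus
$$R_T^\star(G,C)\asymp\Psi_T(\phi_G(\tau)).\tag{4}$$

By (3), $d_-(\tau)\le k+\tau/c_{k+1}\le2\phi_G(\tau)$. For any $j$, dividing $\tau$ in proportion to $\lambda_1,\dots,\lambda_j$ and using (2) gives $d_+(\tau)\ge\min\{j,\tau/(2c_j)\}$. Hence $d_+(\tau)\ge\phi_G(\tau/2)$. The profile
$$\phi(\tau)=\max\{d_-(\tau),\ \phi_G(\tau/2)\}$$
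therefore lies between $d_-$ and $d_+$, and is within a factor 2 of $\phi_G$. This proves the first claim.

Now suppose that the spectral projections have constant diagonal. Let $\bar h$ be the mean of a function $h$. Cauchy–Schwarz in the eigenbasis gives
$$(h(v)-\bar h)^2\le\Big(\frac1N\sum_{i=1}^n\frac1{\lambda_i+\tau/n}\Big)\Big(\mathcal E(h)+\frac\tau n\|h\|_2^2\Big)\le d_-(\tau)\Big(\frac{\mathcal E(h)}\tau+\frac{\|h\|_2^2}N\Big).$$
Fix any $k\ge1$. Each $h_i$ from Lemma 13 takes both values 0 and 1, so the left side is at least $1/4$ at some node. Summing over $i$ and using $\sum_i\|h_i\|_2^2\le N$ gives $k/4\le d_-(\tau)(2kc_k/\tau+1)$. Thus $\min\{k,\tau/c_k\}\le12d_-(\tau)$ for every $k$, and $\phi_G\asymp d_-$. ∎

### 6.3 Regret of the graph built by Peel

The difficulty is that one node may be split off many times, and each split lets a smooth function deviate further at that node. Splitting a *largest* cell controls this. Once a node is placed in a very small set, it is not touched again until most nodes have been split off.

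**Lemma 14.** *For $0\le k<n$, let $U_k=k/\lambda_{k+1}+\sum_{i>k}1/\lambda_i$. For every node $v$,*
$$\sum_{j>k}\frac{q_j(v)^2}{\lambda_j}\le2\rho_{k+1}+\frac{7U_k}N .$$

*Proof.* Let $\sigma_j$ be the size of the cell of $v$ in $\mathcal P_j$, so that $q_j(v)^2=1/\sigma_j-1/\sigma_{j-1}$. Only steps with $v\in P_j$ contribute. Call such a step *coarse* if $\sigma_j\ge N/(4j)$, and *fine* otherwise.

*Coarse steps.* Telescoping up to the last coarse step $j\le J$ shows that the sum of $q_j(v)^2$ over coarse $j\le J$ is at most $4J/N$. This holds for every $J$, and $1/\lambda_j$ is nonincreasing. Summation by parts therefore gives
$$\sum_{j>k,\ j\text{ coarse}}\frac{q_j(v)^2}{\lambda_j}\le\frac4N\Big(\frac{k+1}{\lambda_{k+1}}+\sum_{i>k+1}\frac1{\lambda_i}\Big)=\frac{4U_k}N .$$

*Fine steps.* Both $|P_j\setminus A_j|$ and $\lfloor|P_j|/2\rfloor$ are at least $|P_j|/3\ge N/(3j)$. So at a fine step, $v\in A_j$ and
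$$|A_j|=\lfloor1/(\lambda_j\rho_j)\rfloor\ge1/(2\lambda_j\rho_j).$$
The step contributes at most $1/(\lambda_j|A_j|)\le2\rho_j$. In particular, the first fine step after $k$ contributes at most $2\rho_{k+1}$.

Let $j<j'$ be consecutive fine steps after $k$. The cell $P_{j'}$ contains $v$, so it lies in $A_j$. It is a largest cell, so every cell of $\mathcal P_{j'-1}$ has fewer than $N/(4j)$ nodes.

Now remove the sets $A_j,\dots,A_{j'-1}$. What remains of each of the $j$ cells of $\mathcal P_{j-1}$ is a single cell of $\mathcal P_{j'-1}$. So fewer than $N/4$ nodes remain, and the removed sets cover at least $3N/4$ nodes. Consequently,
$$\tfrac34N\rho_{j'}\le\sum_{j\le i<j'}\rho_i|A_i|\le\sum_{j\le i<j'}\frac1{\lambda_i}.$$
The intervals $[j,j')$ are disjoint, so the later fine steps contribute at most $8U_k/(3N)$ in total. Adding the three bounds proves the lemma. ∎

*Proof of Theorem 5.* Section 5.2 verified the spectrum. Fix $C$ and $T$.

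*Upper bound.* Let $k=\lfloor\phi(\tau)\rfloor$. If $k=n$, apply Lemma 11 with $S=V$. Otherwise $\tau<\tau_{k+1}$, and so
$$\tau\rho_{k+1}\le\tau\,\phi(\tau_{k+1})/\tau_{k+1}\le\phi(\tau).$$
Also, $d_-(\tau)\le\phi(\tau)<k+1$ forces $\tau<n\lambda_{k+1}$. Hence
$$\frac{\tau U_k}N\le\sum_{i=1}^n\min\Big\{\frac\tau{n\lambda_{k+1}},\frac\tau{n\lambda_i}\Big\}\le d_-(\tau)\le\phi(\tau).$$
Expanding $f-\Pi_kf$ in the $q_j$ with $j>k$, Cauchy–Schwarz and Lemma 14 give
$$\|f-\Pi_kf\|_\infty^2\le9\,\mathcal E(f)\,\phi(\tau)/\tau .$$
Let $S$ contain one node from each cell of $\mathcal P_k$. Lemma 11 applies with $\theta=36\phi(\tau)/\tau$ and gives $R^\star_T(G,C)\lesssim\Psi_T(\phi(\tau))$.

*Lower bound.* Now let $k=\max\{1,\lfloor\phi(\tau)\rfloor\}$. Since $d_+(\tau_k)\ge\phi(\tau_k)=k$, we have $\lambda_1+\dots+\lambda_k\le\tau_k$. For $j\le k$, the indicator of $A_j$ lies in the range of $\Pi_j$, so
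$$\mathcal E(\mathbf 1_{A_j})\le\lambda_j|A_j|\le1/\rho_j\le\tau_k/k+\lambda_j .$$
Every edge between different cells of $\mathcal P_k$ leaves some $A_j$ with $j\le k$. Therefore
$$\sum_{P\in\mathcal P_k}\mathcal E(\mathbf 1_P)\le2\sum_{j\le k}\mathcal E(\mathbf 1_{A_j})\le4\tau_k .$$
Apply Lemma 12 to these $k+1$ indicators, with $x=k\min\{1,\tau/(4\tau_k)\}$. If $\phi(\tau)\ge1$, then $\tau\ge\tau_k$ and $x\ge\phi(\tau)/8$. Otherwise $\phi(\tau)=\tau/\tau_1$ by linearity, and $x=\phi(\tau)/4$. ∎

### 6.4 The ratio between cospectral graphs

*Proof of Theorem 9.* Let $k$ attain the maximum that defines $\phi_G(\tau)$. By (4), $k\ge\max\{1,\phi_G(\tau)\}\gtrsim\kappa$. Theorem 4 gives $R^\star_T(G',C)\gtrsim\Psi_T(d_-(\tau))$, and $\Psi_T(ax)\ge\sqrt a\,\Psi_T(x)$ for $a\le1$. It therefore suffices to prove that $d_-\gtrsim(k/N)\phi_G$ in general, and that $d_-\gtrsim\sqrt{k/N}\,\phi_G$ in the regular case.

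By (2), $\lambda_{\lceil k/2\rceil}\le4c_k$. Hence
$$d_-(\tau)\ge\frac k2\min\Big\{1,\frac\tau{4Nc_k}\Big\}\ge\frac k{8N}\,\phi_G(\tau),$$
which is the general bound.

Now let $G$ be unweighted and $\Delta$-regular. We claim that every function $g$ that takes both values 0 and 1 satisfies
$$\mathcal E(g)\,\|g\|_2^2\ge\Delta/64.\tag{5}$$
Let $g(v)=1$, and take a shortest path from $v$ to $\{g\le1/2\}$. If its length is $r$, then $\mathcal E(g)\ge1/(4r)$.

- Suppose $r\ge2$. The path nodes at positions $0,3,6,\ldots\le r-2$ number at least $r/4$. Their closed neighborhoods are disjoint and lie in $\{g>1/2\}$. Thus $\|g\|_2^2\ge\Delta r/16$.
- Suppose $r=1$. If at least half the neighbors of $v$ have $g>1/2$, then $\|g\|_2^2\ge\Delta/8$. Otherwise $\mathcal E(g)\ge\Delta/8$, while $\|g\|_2^2\ge1$.

This proves (5).

By (1) and (2), $\ell$ of the functions $g_i=\max\{2h_i-1,0\}$ have energy at most $16c_k$. By (5), their Rayleigh quotients are at most $2^{14}c_k^2/\Delta$. Their supports are disjoint, so each edge meets at most two of them. The Rayleigh quotient on their span is thus at most twice this bound, as in Kwok et al. (2013, Lemma 2.3). Hence $\lambda_{\ell-1}\le2^{15}c_k^2/\Delta$.

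We also have $\lambda_n\le2\Delta$. These two eigenvalue bounds give
$$d_-(\tau)\ge\frac k2\min\Big\{1,\frac{\tau\Delta}{2^{15}Nc_k^2}\Big\}\qquad\text{and}\qquad d_-(\tau)\ge\min\Big\{n,\frac\tau{2\Delta}\Big\}.$$
If either minimum equals its first argument, then $d_-(\tau)\ge k/2\ge\phi_G(\tau)/2$. Otherwise, the geometric mean of the two bounds gives
$$d_-(\tau)\gtrsim\sqrt{k/N}\;\tau/c_k\ge\sqrt{k/N}\,\phi_G(\tau).\qquad∎$$

### 6.5 Regret of the module graphs

Write multiplicities in brackets. The nonzero eigenvalues of the components are $a^{[a-1]}$ for $K_a$; $m^{[2m-2]}$ and $2m$ for $K_{m,m}$; and $(2m-2)^{[x]}$ and $(2m)^{[2m-1-x]}$ for $K_{2m}^{(x)}$. So $H$ and $H'$ both have the spectrum
$$0^{[6]},\qquad m^{[4m-4]},\qquad(2m-2)^{[2m-3]},\qquad(2m)^{[2m+1]}.$$
The all-ones vector lies in both kernels, so some orthogonal matrix fixes it and conjugates $L_H$ to $L_{H'}$. Applying this matrix to the coordinates of one module leaves the blocks between that module and the clique unchanged. Hence all graphs built from the same list are cospectral.

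Let $v\ne z_1$ be a node that is not an outlier. It is adjacent to $z_1$ and shares at least $m-2$ neighbors with it. These edge-disjoint paths give the first bound below. An outlier $u$ of degree $b$ has an edge to the clique that carries energy at most $\mathcal E(f)/b$, which gives the second:
$$|f(v)-f(z_1)|\le\sqrt{2\mathcal E(f)/m},\qquad|f(u)-f(z_1)|\le\sqrt{2\mathcal E(f)/m}+\sqrt{\mathcal E(f)/b}.\tag{6}$$

*Proof of Theorem 8.* Let $m=T_0$. For each $i$ and each integer $1\le j\le\phi_i(T_0)$, put
$$\tau_{ij}=\min\{\tau:\phi_i(\tau)\ge j\},\qquad b_{ij}=\lceil\tau_{ij}/j\rceil\le m.$$
Use the list of all the $b_{ij}$. In $G_i$, the modules with first index $i$ are copies of $H$, and the others are copies of $H'$. Since $1\le\phi_i(T)\le T$ for $T\ge1$, there are at most $m+8mpT_0\le9pT_0^2$ nodes.

Fix $i$ and $T\le T_0$, and write $y=\phi_i(T)$ and $k=\lfloor y\rfloor$. Monotonicity of $\phi_i(\tau)/\tau$ gives $b_{ij}\le2T/y$ for $j\le k$, and $b_{ij}\ge T/y$ for $j>k$.

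The modules with $j\le k$ contain $2k$ outliers. The indicators of $k+1$ of them have total energy at most $4T$, so Lemma 12 gives the lower bound. For the upper bound, let $S$ consist of $z_1$ and these $2k$ outliers. By (6) and $1/m\le y/T$, Lemma 11 applies with $\theta=6y/T$. ∎

*Proof of Theorem 10(a).* Use $k$ modules with $b=1$, all copies of $H$ in $G$ and all copies of $H'$ in $G'$. Then $N=m(8k+1)$. Take $C^2=k/T$, so that $\tau=k$.

In $G$, apply Lemma 12 to $k+1$ outlier indicators, with $E=2k$. In $G'$ there are no outliers, so by (6), Lemma 11 applies with $S=\{z_1\}$ and $\theta=2/m$. ∎

### 6.6 Regret of the lifts

*Proof of Theorem 10(b).* Take the graphs of Section 5.4 and $C^2=k/(mT)$, so that $\tau=k/m$.

*The lifts are cospectral.* Consider a closed walk in $B$ whose labels multiply to $g$. Its closed lifts correspond to the fixed points in $\Omega$ of $g$ for $G'$, and of $g^{-\top}$ for $G$. Both matrices have $2^{\dim\ker(g-I)}-1$ fixed points. So all powers of the two adjacency matrices have equal traces. As both graphs are 3-regular, their Laplacians are cospectral.

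*The graph $G$ is hard.* Every $g\in\Sigma_{\rm in}$ preserves the coordinate $y_0$, so $g^{-\top}$ fixes the vector $e_0=(1,0)$. For each chain, define
$$h(b,e_0)=\frac{\min\{j,\ m+1-j\}}{\lceil m/2\rceil}\qquad\text{for }b\text{ in its }j\text{-th inner bead},$$
and let $h=0$ elsewhere. This function has maximum 1. It changes only across the $m+1$ edges between consecutive beads on the sheet $e_0$, so $\mathcal E(h)\le8/m$.

Different chains give disjoint supports. Lemma 12, with $k+1$ chains and $E=16k/m$, gives $R^\star_T(G,C)\gtrsim\sqrt{kT}$.

*The graph $G'$ is easy.* Let $f$ be a function on $G'$ with $\mathcal E(f)\le1$. We show in three steps that $\operatorname{osc}f=O(1)$.

1. Take a bead and a set $X$ on which its list is mixing: $X=\Omega$ for an end bead, and $X=\Omega_0$ or $\Omega_1$ for an inner bead. Fix a node $o$ of the bead. Each label $g$ is the product along a closed walk at $o$ of length $O(1)$, and the lifts of this walk use each edge $O(1)$ times. Hence $\sum_{y\in X}(f(o,gy)-f(o,y))^2=O(1)$. By mixing, and then by moving along the spanning tree, $f$ has oscillation $O(1)$ on the product of the bead with $X$.

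2. Let $\bar f(b)$ be the mean of $f(b,\cdot)$ over $\Omega$. By Jensen's inequality, $\bar f$ has energy at most $1/|\Omega|=O(1/m)$ on $B$. The edges of $B_0$ correspond to edge-disjoint paths of length $O(m)$, so $\bar f$ has energy $O(1)$ on $B_0$. The spectral gap of $B_0$ bounds its oscillation there by $O(1)$. Every node of $B$ is within distance $O(m)$ of a node of $B_0$, so $\operatorname{osc}\bar f=O(1)$ on all of $B$. With step 1, all values of $f$ above end beads lie in one interval of length $O(1)$. This extends to the nodes above $B_0$, which are adjacent to them.

3. Let $b$ lie in an inner bead and let $y\in\Omega_a$. Write $\bar f_a$ for the mean over $\Omega_a$. By step 1, $f(b,y)=\bar f_a(b)+O(1)$. A path of length $O(m)$, all of whose labels preserve $\Omega_a$, joins $b$ to a port $b'$ of an end bead. Jensen and Cauchy–Schwarz give
$$(\bar f_a(b)-\bar f_a(b'))^2=O(m)/|\Omega_a|=O(1).$$
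Finally, $\bar f_a(b')$ lies in the interval from step 2.

Thus $(\operatorname{osc}f)^2\lesssim\mathcal E(f)$ for every $f$. In particular $G'$ is connected, and by cospectrality so is $G$. Lemma 11 with a single node and $\theta=O(1)$ gives $R^\star_T(G',C)\lesssim\sqrt{kT/m}$. ∎

## 7 Conclusion

The Laplacian spectrum confines the minimax regret between the curves given by equal allocation and by water-filling. For weighted graphs it imposes no further restriction beyond constants. The effective dimension of Kocák et al. is therefore, up to logarithms, the best spectral upper bound for every spectrum. Any better guarantee must use the eigenvectors. They can change the regret by a factor of order $N^{1/2}$ in general, and of order $N^{1/4}$ for regular unweighted graphs.

For unweighted graphs, we found the extreme ratios but not the exact range for each individual spectrum. We also do not know the largest ratio for cospectral trees or planar graphs.
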